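# On the limits of the second-order pseudo-coderivative approach in conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benko and Mehlitz attach to a constraint system $g(x)\in D$ a qualification condition for each real order $\gamma\ge1$, and they estimate the underlying pseudo-coderivative for $\gamma=2$. We determine how far this second-order theory can be taken. For twice continuously differentiable $g$ and $C^2$-cone reducible convex $D$, we compute the pseudo-coderivative of order 2 exactly, without any qualification condition. For semidefinite constraints with a locally Lipschitz second derivative, at a point where the constraint matrix has corank $r\ge1$, we then show that the qualification conditions of all orders in $[2,\,2+1/(2^r-1))$ coincide. Explicit polynomial examples show that this interval cannot be enlarged for any $r$. Finally, we prove that the additional assumption used so far for nonpolyhedral sets already implies the first-order condition, and that, without it, the associated two-multiplier optimality system fails on some problem for every nonpolyhedral closed convex cone.

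**Mathematics Subject Classification.** 49J52, 49J53, 90C22, 90C30, 90C46

## 1 Introduction

When Robinson's constraint qualification is violated, a local minimizer of

$$\min_x\{\varphi(x)\mid g(x)\in D\}\tag{P}$$

need not possess Lagrange multipliers. Second derivatives of $g$ may still yield an optimality condition which involves the objective. This is the idea of 2-regularity, see Avakov (1985), which was developed for closed convex sets $D$ in terms of their radial cone in Arutyunov et al. (2008). Gfrerer (2014) extended the idea to set-valued mappings and real orders $\gamma\ge1$, with explicit second-order conditions for polyhedral $D$. For recent work on directional conditions and higher-order regularity, see Mao and Ye (2026) and Roubal (2026).

Our point of departure is Benko and Mehlitz (2024), cited as [BM] below. There, a modified pseudo-coderivative of order $\gamma$ gives rise to a qualification condition in a direction $u$, which we call $\mathrm{CQ}_\gamma(u)$. It becomes weaker as $\gamma$ grows, and it yields mixed-order optimality conditions. Explicit versions are available for $\gamma=2$. They rest on upper estimates with two multipliers, and the full estimate requires an additional assumption unless $D$ is polyhedral.

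The purpose of this paper is to find out to which sets $D$, and to which orders $\gamma$, this explicit theory extends.

Section 3 deals with the sets. Theorem 3.2 replaces the upper estimates by an equality, valid for all $C^2$-cone reducible convex sets. The resulting form of $\mathrm{CQ}_2(u)$ extends the convex polyhedral case of Gfrerer (2014, Theorem 2). In Proposition 3.4, we observe that the additional assumption of [BM] implies $\mathrm{CQ}_1(u)$. Hence, the results of [BM] on semidefinite programs, while correct, do not reach beyond the first-order theory. Theorem 3.5 shows that this assumption cannot simply be deleted, for any nonpolyhedral closed convex cone.

Section 4 deals with the orders and contains our main result. Let $\nabla^2g$ be locally Lipschitz. For convex polyhedral $D$, nothing is gained by raising the order from 2 to any $\gamma<3$. For semidefinite constraints of corank $r\geq1$, the same holds for all

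$$\gamma<\gamma_r:=2+\frac1{2^r-1},$$

see Theorem 4.3. For each $r\ge2$, Theorem 4.5 provides a quadratic $r\times r$ matrix inequality for which $\mathrm{CQ}_\gamma(u)$ holds if and only if $\gamma\ge\gamma_r$. Thus, the first order not decided by the second-order test is exactly $3,\ 7/3,\ 15/7,\dots$ for $r=1,2,3,\dots$ We are not aware of an earlier result of this kind. The main external tool is the error bound of Sturm (2000), whose worst-case chain of matrix entries also inspired our examples.

## 2 Notation and preliminaries

We use the notation of Rockafellar and Wets (1998). Numbered statements of [BM] refer to the arXiv version of February 2024.

### 2.1 Basic notation

Throughout, $\mathbb X$ and $\mathbb Y$ are Euclidean spaces, $\varphi\colon\mathbb X\to\mathbb R$ is locally Lipschitz, $g\colon\mathbb X\to\mathbb Y$ is twice continuously differentiable, and $D\subset\mathbb Y$ is closed. We fix a point $\bar x$ of $\mathcal F:=g^{-1}(D)$ and put

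$$\Phi(x):=g(x)-D,\qquad \bar z:=g(\bar x),\qquad A:=\nabla g(\bar x).$$

The tangent cone, the limiting normal cone, and the limiting normal cone in direction $w$ are denoted by $\mathcal T_D(\bar z)$, $\mathcal N_D(\bar z)$, and $\mathcal N_D(\bar z;w)$. We write $\partial\varphi(\bar x;u)$ for the directional limiting subdifferential and $K^\circ$ for the polar of $K$. The space of symmetric $m\times m$ matrices is $\mathcal S_m$, and $\mathcal S_m^\pm$ are its semidefinite cones. The relation $a\lesssim b$ means $a\le Cb$ with a constant $C$ independent of the varying quantities.

A sequence $x_k\to\bar x$ converges *from direction* $u$ if $t_k:=\|x_k-\bar x\|>0$ and $(x_k-\bar x)/t_k\to u$.

### 2.2 Generalized differentiation

By [BM, Lemmas 2.12 and 3.1], the pseudo-coderivative from [BM, Definition 2.11(b)] takes the following form for $\Phi$. We suppress the reference point $(\bar x,0)$.

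**Definition 2.1.** Let $\gamma\ge1$, let $u\in\mathbb X$ be a unit vector, and let $v,y^*\in\mathbb Y$. The set $D^*_\gamma\Phi(u,v)(y^*)$ consists of all $x^*$ for which there are $x_k\to\bar x$ from direction $u$, $z_k\in D$, and $y_k\in\mathcal N_D(z_k)$ with

$$y_k\to y^*,\qquad \frac{g(x_k)-z_k}{t_k^\gamma}\to v,\qquad \frac{\nabla g(x_k)^*y_k}{t_k^{\gamma-1}}\to x^*.$$

We put $\Lambda_\gamma(u):=\{y^*\mid 0\in D^*_\gamma\Phi(u,0)(y^*)\}$ and say that $\mathrm{CQ}_\gamma(u)$ holds if $\Lambda_\gamma(u)\subset\{0\}$.

The sets $\Lambda_\gamma(u)$ are possibly empty cones which shrink as $\gamma$ grows. We have $\Lambda_1(u)=\mathcal N_D(\bar z;Au)\cap\ker A^*$, so $\mathrm{CQ}_1(u)$ is the condition FOSCMS$(u)$ of [BM]. Furthermore,

$$\Lambda_\gamma(u)\ne\emptyset\iff0\in\Lambda_\gamma(u)\iff\operatorname{dist}(g(x_k),D)=o(t_k^\gamma)\ \text{ for some }x_k\to\bar x\text{ from direction }u.\tag{2.1}$$

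The direction $u$ is *critical of order* $(1,\gamma)$ if such a sequence can be chosen with $\varphi(x_k)\le\varphi(\bar x)+o(t_k)$.

**Proposition 2.2** ([BM, Lemma 2.16 and Corollary 4.7]). *Let $\mathrm{CQ}_\gamma(u)$ hold.*

(a) *The mapping $\Phi$ is metrically pseudo-subregular of order $\gamma$ in direction $u$, i.e.,*
$$\|x-\bar x\|^{\gamma-1}\operatorname{dist}(x,\mathcal F)\lesssim\operatorname{dist}(g(x),D)$$
*for all $x\neq\bar x$ near $\bar x$ with $(x-\bar x)/\|x-\bar x\|$ near $u$.*

(b) *If $\bar x$ is a local minimizer of* (P) *and $u$ is critical of order $(1,\gamma)$, then $0\in\partial\varphi(\bar x;u)+D^*_\gamma\Phi(u,0)(y^*)$ for some $y^*$.*

### 2.3 Cone reducible sets

A closed convex set $D$ is *$C^2$-cone reducible* at $\bar z$ if it coincides near $\bar z$ with $\Xi^{-1}(K)$, where $K$ is a closed convex cone in a Euclidean space, $\Xi$ is $C^2$ near $\bar z$, $\Xi(\bar z)=0$, and $J:=\nabla\Xi(\bar z)$ is surjective. This notion is taken from Bonnans and Shapiro (2000, Section 3.4.4), except that we do not require $K$ to be pointed. For such $D$, we define the closed convex cones

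$$L:=A^{-1}\mathcal T_D(\bar z),\qquad \Lambda:=\mathcal N_D(\bar z)\cap\ker A^*.$$

Robinson's constraint qualification means $\Lambda=\{0\}$. Each $y\in\operatorname{Im}J^*\supset\Lambda$ equals $J^*\mu$ for a unique $\mu$, and we put

$$H(y):=\nabla^2\langle\mu,\Xi\circ g\rangle(\bar x).$$

If $D$ is convex polyhedral, we take $\Xi(z):=z-\bar z$, so that $H(y)=\nabla^2\langle y,g\rangle(\bar x)$. If $D=\mathcal S_m^+$ and $\bar z$ has corank $r$, we take $K:=\mathcal S_r^+$ and the Schur complement $\Xi(z):=z_{22}-z_{21}z_{11}^{-1}z_{12}$, with blocks corresponding to $\operatorname{Im}\bar z\oplus\ker\bar z$. This mapping is analytic, and, with $\bar z^\dagger$ the pseudoinverse,

$$\langle s,H(y)s\rangle=\big\langle y,\nabla^2g(\bar x)[s,s]-2(As)\bar z^\dagger(As)\big\rangle.$$

**Lemma 2.3.** *Let $D$ be $C^2$-cone reducible at $\bar z$, and put $G:=\Xi\circ g$ and $\Psi:=G-K$. For each $\gamma\ge1$, the set $D^*_\gamma\Phi(u,v)(y^*)$ is empty if $y^*\notin\operatorname{Im}J^*$, and*
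$$D^*_\gamma\Phi(u,v)(J^*\mu)=D^*_\gamma\Psi(u,Jv)(\mu).$$

*Proof.* Near $\bar z$, we have $\mathcal N_D(z)=\nabla\Xi(z)^*\mathcal N_K(\Xi(z))$. Given sequences as in Definition 2.1, write $y_k=\nabla\Xi(z_k)^*\mu_k$ with $\mu_k\in\mathcal N_K(\Xi(z_k))$. As $J^*$ is injective, $\mu_k$ converges to some $\mu$ with $y^*=J^*\mu$. Moreover,

$$G(x_k)-\Xi(z_k)=t_k^\gamma(Jv+o(1)),\qquad \nabla G(x_k)^*\mu_k=\nabla g(x_k)^*y_k+O(t_k^\gamma).\tag{2.2}$$

This proves the first claim and the inclusion $\subset$.

Conversely, let $x_k$, $z_k'\in K$, and $\mu_k$ be defining sequences for the right-hand side. Then $\Xi(g(x_k)-t_k^\gamma v)-z_k'=o(t_k^\gamma)$. The Lyusternik–Graves theorem provides $z_k=g(x_k)-t_k^\gamma v+o(t_k^\gamma)$ with $\Xi(z_k)=z_k'$. With $y_k:=\nabla\Xi(z_k)^*\mu_k$, the relations (2.2) hold again and give $\supset$. ∎

The cone $L$ is the same for $\Phi$ and $\Psi$, and the two cones $\Lambda$ correspond under $J^*$. In proofs, we may therefore assume the *reduced setting*

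$$D=K,\qquad \bar z=0,\qquad L=A^{-1}K,\qquad\Lambda=K^\circ\cap\ker A^*,\qquad H(y)=\nabla^2\langle y,g\rangle(\bar x).\tag{2.3}$$

In this setting, we write $q(u):=\frac12\nabla^2g(\bar x)[u,u]$, and we have $L^\circ=\operatorname{cl}(A^*K^\circ)$ and $\Lambda^\circ=\operatorname{cl}(K+\operatorname{Im}A)$.

## 3 The pseudo-coderivative of order 2 for conic constraint mappings

### 3.1 An exact formula

In the setting (2.3), we consider the sets

$$\begin{aligned}\mathcal G_t&:=\{(u,\xi,y,b)\mid A^*y=t\xi,\ y\in\mathcal N_K(Au+tb)\},\qquad t>0,\\ \mathcal G_0&:=\{(u,\xi,y,b)\mid \xi\in\mathcal N_L(u),\ b\in\mathcal N_\Lambda(y)\}.\end{aligned}$$

The next lemma says that $\mathcal G_t$ converges to $\mathcal G_0$. This could also be derived from Attouch's theorem on the convergence of subdifferentials. We use Moreau's decomposition instead, because it yields an inequality needed in Section 4.

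**Lemma 3.1.**

(a) *If $t_k\downarrow0$, $p_k\in\mathcal G_{t_k}$, and $p_k\to p$, then $p\in\mathcal G_0$.*

(b) *For each $p=(u,\xi,y,b)\in\mathcal G_0$, there are $p_t=(u_t,\xi_t,y_t,b_t)\in\mathcal G_t$ with $p_t\to p$ as $t\downarrow0$ and*
$$\tfrac12\|p_t-p\|^2\le\langle\xi,u_t\rangle+\langle y_t,b\rangle.\tag{3.1}$$

*Proof.* Every $(u',\xi',y',b')\in\mathcal G_t$ satisfies

$$\xi'\in A^*K^\circ\subset L^\circ,\qquad b'\in K+\operatorname{Im}A\subset\Lambda^\circ,\qquad\langle\xi',u'\rangle+\langle y',b'\rangle=0.\tag{3.2}$$

(a) The limit $p=(u,\xi,y,b)$ has $u\in L$ and $y\in\Lambda$. By (3.2), we have $\xi\in L^\circ$, $b\in\Lambda^\circ$, and $\langle\xi,u\rangle+\langle y,b\rangle=0$. Both summands are nonpositive, so both vanish.

(b) Let $(u_t,b_t)$ be the projection of $(u+\xi,b+y)$ onto the closed convex cone $C_t:=\{(s,c)\mid As+tc\in K\}$, and put

$$(\xi_t,y_t):=(u+\xi-u_t,\ b+y-b_t).$$

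This vector is normal to $C_t$ at $(u_t,b_t)$. Since $(s,c)\mapsto As+tc$ is surjective, these normals are the vectors $(A^*\eta/t,\eta)$ with $\eta\in\mathcal N_K(Au_t+tb_t)$. Hence, $p_t\in\mathcal G_t$. The family $\{p_t\}$ is bounded because $0\in C_t$.

Using (3.2) and $\langle\xi,u\rangle=\langle y,b\rangle=0$, we obtain

$$\begin{aligned}\tfrac12\|p_t-p\|^2&=-\langle\xi_t-\xi,u_t-u\rangle-\langle y_t-y,b_t-b\rangle\\&=\langle\xi_t,u\rangle+\langle y,b_t\rangle+\langle\xi,u_t\rangle+\langle y_t,b\rangle.\end{aligned}$$

The first two terms are nonpositive by (3.2), which gives (3.1). As $t\downarrow0$, all accumulation points of $u_t$ lie in $L$, and those of $y_t$ lie in $\Lambda$. So the right-hand side of (3.1) has a nonpositive upper limit. ∎

**Theorem 3.2.** *Let the closed convex set $D$ be $C^2$-cone reducible at $\bar z$. For each unit vector $u$ and all $v,y^*\in\mathbb Y$,*

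$$D_2^*\Phi(u,v)(y^*)=\begin{cases}H(y^*)u+\mathcal N_L(u)&\text{if }u\in L\text{ and }y^*\in\operatorname*{argmax}\limits_{y\in\Lambda}\big\{\tfrac12\langle u,H(y)u\rangle-\langle y,v\rangle\big\},\\ \emptyset&\text{otherwise.}\end{cases}$$

*Proof.* By Lemma 2.3, we may assume (2.3). For $t>0$, the substitution

$$x=\bar x+tu',\qquad z=t(Au'+tb'),\qquad \xi'=A^*y'/t\tag{3.3}$$

is a bijection between the triples $(x,z,y')$ with $y'\in\mathcal N_K(z)$ and the points $(u',\xi',y',b')\in\mathcal G_t$. For bounded $u'$ and $y'$, Taylor's theorem gives, as $t\downarrow0$,

$$\frac{g(x)-z}{t^2}=q(u')-b'+o(1),\qquad\frac{\nabla g(x)^*y'}t=\xi'+H(y')u'+o(1).\tag{3.4}$$

Note that $\|x-\bar x\|/t\to1$ when $u'\to u$. Consequently, $x^*\in D_2^*\Phi(u,v)(y^*)$ holds if and only if

$$p:=\big(u,\ x^*-H(y^*)u,\ y^*,\ q(u)-v\big)$$

is a limit of points $p_k\in\mathcal G_{t_k}$ with $t_k\downarrow0$. By Lemma 3.1, this means $p\in\mathcal G_0$. Finally, $q(u)-v\in\mathcal N_\Lambda(y^*)$ says that $y^*$ maximizes $\langle\cdot,q(u)-v\rangle$ over $\Lambda$. ∎

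Combining this with Proposition 2.2(b), we get the following conditions in terms of the problem data.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $u\in L$ be a unit vector, and let $M(u)$ be the set of maximizers of $y\mapsto\langle u,H(y)u\rangle$ over $\Lambda$. Then*

$$\Lambda_2(u)=\{y^*\in M(u)\mid -H(y^*)u\in\mathcal N_L(u)\},\qquad\text{where }\ \mathcal N_L(u)=\operatorname{cl}\big(A^*\mathcal N_D(\bar z)\big)\cap\{u\}^\perp.$$

*If $\mathrm{CQ}_2(u)$ holds, $\bar x$ is a local minimizer of* (P)*, and $u$ is critical of order $(1,2)$, then some $y^*\in M(u)$ satisfies*

$$0\in\partial\varphi(\bar x;u)+H(y^*)u+\mathcal N_L(u).\tag{3.5}$$

For smooth $\varphi$, condition (3.5) is closely related to the conditions of Arutyunov et al. (2008). The point of Theorem 3.2 is that it loses no information: no smaller set can bound the pseudo-coderivative.

### 3.2 The nonpolyhedral case: a comparison with related results

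In [BM, Theorem 3.2(a), Corollary 3.7(b), Proposition 4.18(a), Theorem 5.18], elements $x^*$ of the pseudo-coderivative are described by the two-multiplier system

$$x^*=\nabla^2\langle y^*,g\rangle(\bar x)u+A^*z^*,\qquad y^*\in\Lambda_1(u),\qquad z^*\in D\mathcal N_D(\bar z,y^*)(Au),\tag{3.6}$$

where $D\mathcal N_D$ is the graphical derivative of the normal cone mapping. Two assumptions appear there.

- **(I)** If (3.6) holds with $x^*=0$, then $y^*=0$.
- **(II)** Either $D\mathcal N_D(\bar z,y^*)(0)\cap\ker A^*=\{0\}$ for all $y^*\in\Lambda_1(u)$, or $Au\neq0$ and $D_{\rm sub}\mathcal N_D(\bar z,y^*)(Au/\|Au\|)\cap\ker A^*=\emptyset$ for all $y^*\in\Lambda_1(u)$.

Here, a unit vector $\eta$ belongs to $D_{\rm sub}\mathcal N_D(\bar z,y^*)(w)$ if $y^*+\tau_k\eta_k\in\mathcal N_D(\bar z+t_kw_k)$ for some $w_k\to w$, $\eta_k\to\eta$, and $t_k,\tau_k\downarrow0$ with $\tau_k/t_k\to\infty$.

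Assumption (I) is the actual second-order condition, while (II) serves to produce $z^*$. It turns out that (II) leaves no room for a nonzero $y^*$.

**Proposition 3.4.** *For every closed set $D$ and unit vector $u$, assumption* (II) *implies $\mathrm{CQ}_1(u)$. If $D$ is convex and $Au\in\mathcal T_D(\bar z)$, it thus implies Robinson's constraint qualification.*

*Proof.* Let $0\ne y^*\in\Lambda_1(u)$. Since $(1+t)y^*\in\mathcal N_D(\bar z)$ for $t>0$, we have $y^*\in D\mathcal N_D(\bar z,y^*)(0)\cap\ker A^*$. So the first alternative of (II) fails.

If $Au\ne0$, choose $t_k\downarrow0$, $w_k\to Au/\|Au\|$, and $y_k\to y^*$ with $y_k\in\mathcal N_D(\bar z+t_kw_k)$. Put $\tau_k:=(t_k+\|y_k-y^*\|)^{1/2}$. Then $\tau_k/t_k\to\infty$, and the normal vector $(1+\tau_k/\|y^*\|)y_k$ equals $y^*+\tau_k\eta_k$ with $\eta_k\to y^*/\|y^*\|\in\ker A^*$. So the second alternative fails as well.

For convex $D$ and $Au\in\mathcal T_D(\bar z)$, we have $\mathcal N_D(\bar z;Au)=\mathcal N_D(\bar z)\cap\{Au\}^\perp$. Hence, $\Lambda_1(u)=\mathcal N_D(\bar z)\cap\ker A^*$. ∎

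For convex polyhedral $D$, the description (3.6) does not need (II), see [BM, Theorem 3.2(b) and Remark 3.3]. We now show that no other closed convex cone has this property. The obstruction is that linear images of cones need not be closed, a familiar cause of missing multipliers, see Pataki (2007).

**Theorem 3.5.** *Let $D=K$ be a nonpolyhedral closed convex cone. There are a space $\mathbb X$, a quadratic mapping $g$ with $g(0)=0$, and a continuously differentiable function $\varphi$ such that $\bar x=0$ solves* (P) *and the following hold.*

(a) *Assumption* (I) *and $\mathrm{CQ}_2(u)$ are valid for every unit vector $u$.*

(b) *The vector $c:=-\nabla\varphi(0)$ is not in $A^*\mathcal N_K(0)$, i.e., $\bar x$ is not M-stationary.*

(c) *For no unit vector $u$ with $\langle\nabla\varphi(0),u\rangle\le0$ does (3.6) have a solution with $x^*=c$. Yet $c\in D_2^*\Phi(u,0)(0)$ for one such $u$.*

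*Proof.* We use the theorem of Mirkil (1957), see also Klee (1959): a closed convex cone in a Euclidean space is polyhedral if all its two-dimensional projections are closed. Put $\mathbb Y_0:=\operatorname{span}K$. The cone $K^\circ\cap\mathbb Y_0$ is not polyhedral, so there is a linear $B\colon\mathbb R^2\to\mathbb Y_0$ for which $B^*(K^\circ\cap\mathbb Y_0)$ is not closed.

Let $\mathbb X:=\mathbb R^2\times\mathbb Y_0^\perp$ and $A(s,w):=Bs+w$. Then $A^*K^\circ=B^*(K^\circ\cap\mathbb Y_0)\times\mathbb Y_0^\perp$ is not closed. Choose $c\in L^\circ\setminus A^*K^\circ$ and $e\in\operatorname{ri}K$, and put

$$g(x):=Ax+\|x\|^2e.$$

Since $\mathcal T_{\mathcal F}(0)\subset L$, the vector $c$ is a regular normal to $\mathcal F$ at $0$. By Rockafellar and Wets (1998, Theorem 6.11), some continuously differentiable $\varphi$ with $\nabla\varphi(0)=-c$ attains its minimum over $\mathcal F$ at $0$. This gives (b).

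As $\Lambda\subset K^\circ\cap\mathbb Y_0$, we have $\langle y,e\rangle<0$ for all $y\in\Lambda\setminus\{0\}$. For unit vectors $u\in L$, it follows that

$$y^*\in\Lambda,\quad x^*\in2\langle y^*,e\rangle u+L^\circ,\quad\langle x^*,u\rangle\ge0\qquad\Longrightarrow\qquad y^*=0.\tag{3.7}$$

In any solution of (3.6), we have $u\in L$, $y^*\in\Lambda$, and $z^*=\lim(y_k-y^*)/t_k$ for some $y_k\in K^\circ$ and $t_k\downarrow0$. Hence, $A^*z^*\in L^\circ$. Now (3.7) with $x^*=0$ gives (I) and, by Theorem 3.2, also $\mathrm{CQ}_2(u)$.

If (3.6) holds with $x^*=c$ and $\langle c,u\rangle\ge0$, then (3.7) gives $y^*=0$. Thus, $z^*\in K^\circ$ and $c=A^*z^*$, a contradiction.

Finally, $c\notin\operatorname{ri}L^\circ$ because $\operatorname{ri}L^\circ\subset A^*K^\circ$. So $c\in\mathcal N_L(u)$ for some unit vector $u\in L$. As $0$ maximizes $\langle\cdot,e\rangle$ over $\Lambda$, Theorem 3.2 yields $c\in D_2^*\Phi(u,0)(0)$. ∎

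For a fixed critical direction, the same failure occurs with polynomial data.

**Example 3.6.** Let $D:=\mathcal S_2^+\times\mathbb R^2_+$, $\bar x:=0\in\mathbb R^5$, $u:=(1,0,0,0,0)$, and

$$\varphi(x):=x_5-x_2+x_1^2,\qquad g(x):=\left(\begin{pmatrix}x_1x_4&x_2\\x_2&x_3\end{pmatrix},\ x_1x_5-x_3^2-x_4^2,\ x_1+x_5\right).$$

Feasible points satisfy $x_1,x_5\ge0$ and $x_2^2\le x_1x_3x_4\le x_1^2x_5$, so $\bar x$ is a global minimizer. The ray $\mathbb R_+u$ is feasible, and $u$ is critical of order $(1,2)$.

The cone $\Lambda$ consists of the vectors $y^*=(\operatorname{diag}(y_1,0),y_2,0)$ with $y_1,y_2\le0$. The last component of $Au$ is positive, so $z^*=(Z,z_2,0)$ in (3.6), and

$$x^*=(0,2Z_{12},Z_{22},y_1,y_2).$$

Hence, (I) holds. For $x^*=-\nabla\varphi(0)=(0,1,0,0,-1)$, we get $y_1=0$, which forces $Z\in\mathcal S_2^-$. This is incompatible with $Z_{22}=0$ and $Z_{12}=1/2$, so (3.6) has no solution.

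In contrast, $\mathcal N_L(u)=\{0\}\times\mathbb R\times\mathbb R_-\times\{0\}^2$. Thus, $\mathrm{CQ}_2(u)$ holds, and (3.5) is satisfied with $(y_1,y_2)=(0,-1)$.

## 4 Orders beyond 2 in semidefinite optimization

### 4.1 A gap in the scale of qualification conditions

By (3.4), a rate for the convergence of $\mathcal G_t$ to $\mathcal G_0$ carries information from order 2 to higher orders. To obtain the sharp rate, we need a refined error bound. Statement (a) below is essentially due to Sturm (2000). Statement (b) keeps separate track of the first step of facial reduction, see Borwein and Wolkowicz (1981). A proof is given in Appendix A.

**Lemma 4.1.** *Let $V\subset\mathcal S_r$ be a subspace, $V_+:=V\cap\mathcal S_r^+$, and $\theta:=2^{1-r}$. The following estimates hold for $P$ in any bounded subset of $\mathcal S_r^+$.*

(a) *We have $\operatorname{dist}(P,V_+)\lesssim\operatorname{dist}(P,V)^\theta$. If $V_+$ contains a matrix of rank $k\ge1$, then $\theta$ can be replaced by $2^{k-r}$.*

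(b) *If $r\ge2$ and $0\ne N\in V^\perp\cap\mathcal S_r^+$, then $\operatorname{dist}(P,V_+)\lesssim\langle N,P\rangle^\theta+\operatorname{dist}(P,V)^{2\theta}$.*

Inserting (a) into (3.1) gives only the rate $t^{1/2^r}$. The next lemma improves it to the optimal one.

**Lemma 4.2.** *Assume (2.3), and let $p=(u,\xi,y,b)\in\mathcal G_0$. The following hold as $t\downarrow0$.*

(a) *If $K$ is polyhedral, then $\operatorname{dist}(p,\mathcal G_t)=O(t)$.*

(b) *If $K=\mathcal S_r^+$ with $r\ge2$ and $y\ne0$, then $\operatorname{dist}(p,\mathcal G_t)=O\big(t^{1/(2^r-1)}\big)$.*

*Proof.* (a) By polyhedrality, $b\in K+\operatorname{Im}A$ and $\xi\in A^*K^\circ$. So the linear program $\max_s\{\langle\xi,s\rangle\mid As+b\in K\}$ is feasible and bounded. Take a solution $s$ and a multiplier $\zeta\in\mathcal N_K(As+b)$ with $A^*\zeta=\xi$. Then

$$\langle y+t\zeta,\ Au+t(As+b)\rangle=t\langle y,b\rangle+t\langle\xi,u\rangle=0,$$

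and therefore $(u+ts,\xi,y+t\zeta,b)\in\mathcal G_t$.

(b) Put $\theta:=2^{1-r}\le1/2$, and note that $1/(2^r-1)=\theta/(2-\theta)\le\theta$. We distinguish two cases.

*Case 1: $\Lambda$ contains a matrix of rank at least 2, or there is $\bar s\in L$ with $A\bar s\ne0$ and $\langle\xi,\bar s\rangle=0$.*

Take $p_t$ from Lemma 3.1(b) and put $\delta_t:=\|p_t-p\|$. We estimate the two terms on the right of (3.1).

For the first term, apply Lemma 4.1(b) with $V:=\operatorname{Im}A$, $N:=-y$, and $P:=Au_t+tb_t$. We have $\operatorname{dist}(P,V)\lesssim t$ and $\langle N,P\rangle=-t\langle y,b_t-b\rangle\lesssim t\delta_t$. Since $\xi\in L^\circ$ and $L=A^{-1}V_+$,

$$\langle\xi,u_t\rangle\lesssim\operatorname{dist}(u_t,L)\lesssim\operatorname{dist}(Au_t,V_+)\lesssim(t\delta_t)^\theta+t^{2\theta}.$$

For the second term, take $V:=\ker A^*$ and $P:=-y_t$. Then $V_+=-\Lambda$ and $\operatorname{dist}(P,V)\lesssim\|A^*y_t\|\lesssim t$. If $\Lambda$ contains a matrix of rank at least 2, Lemma 4.1(a) gives $\operatorname{dist}(y_t,\Lambda)\lesssim t^{2\theta}$. Otherwise, we use Lemma 4.1(b) with $N:=A\bar s$, for which $\langle N,P\rangle=-t\langle\xi_t-\xi,\bar s\rangle\lesssim t\delta_t$. In both situations, $b\in\Lambda^\circ$ yields

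$$\langle y_t,b\rangle\lesssim\operatorname{dist}(y_t,\Lambda)\lesssim(t\delta_t)^\theta+t^{2\theta}.$$

Now (3.1) reads $\delta_t^2\lesssim(t\delta_t)^\theta+t^{2\theta}$. Hence, $\delta_t\lesssim t^{\theta/(2-\theta)}+t^\theta$, as required.

*Case 2: neither condition of Case 1 holds.*

Here we construct a different point of $\mathcal G_t$. The convex cone $\Lambda$ consists of matrices of rank at most one, so $\Lambda=\mathbb R_+y$. Moreover, $\xi$ is negative on $L$ outside its lineality space $\ker A$. This gives

$$\xi\in\operatorname{ri}L^\circ=\operatorname{ri}(A^*\mathcal S_r^-)=A^*(\operatorname{int}\mathcal S_r^-).$$

Write $\xi=A^*Z$ with $Z$ negative definite. From $\langle Z,Au\rangle=\langle\xi,u\rangle=0$ and $Au\in\mathcal S_r^+$, we get $Au=0$.

Let $y_t$ solve

$$\max_Y\{\langle Y,b\rangle\mid Y\in\mathcal S_r^-,\ A^*Y=t\xi,\ \operatorname{trace}Y=\operatorname{trace}(y+tZ)\}.$$

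The feasible set is compact and contains the negative definite matrix $y+tZ$. So $y_t$ exists, and there are multipliers $s_t\in(\ker A)^\perp$ and $\varepsilon_t\in\mathbb R$ with

$$W_t:=b+As_t+\varepsilon_tI\in\mathcal S_r^+,\qquad\langle W_t,y_t\rangle=0.$$

Because $Au=0$, we conclude $(u+ts_t,\ \xi,\ y_t,\ b+\varepsilon_tI)\in\mathcal G_t$.

The trace constraint keeps $y_t$ bounded, so Lemma 4.1(a) gives $\operatorname{dist}(y_t,\mathbb R_+y)\lesssim t^\theta$. Since $\operatorname{trace}y_t=\operatorname{trace}y+O(t)$ and $\operatorname{trace}y<0$, this implies $\|y_t-y\|\lesssim t^\theta$. The matrices $y_t$ and $y+tZ$ satisfy the same linear constraints, whence

$$\langle W_t,-y\rangle+t\langle W_t,-Z\rangle=\langle W_t,y_t-y-tZ\rangle=\langle b,y_t-y-tZ\rangle\lesssim t^\theta.$$

Both summands on the left are nonnegative. The first equals $\varepsilon_t|\operatorname{trace}y|$, and the second is at least a positive multiple of $t\|W_t\|$. Thus, $0\le\varepsilon_t\lesssim t^\theta$ and $t\|s_t\|\lesssim t\|As_t\|\lesssim t^\theta$. Altogether, $\operatorname{dist}(p,\mathcal G_t)\lesssim t^\theta$. ∎

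We can now state the main result.

**Theorem 4.3.** *Let the closed convex set $D$ be $C^2$-cone reducible at $\bar z$, let $\nabla^2g$ be Lipschitz near $\bar x$, and let $u\in L$ be a unit vector.*

(a) *For $1\le\gamma<2$, we have $\Lambda_\gamma(u)=\Lambda$.*

(b) *If $D$ is polyhedral, then $\Lambda_\gamma(u)=\Lambda_2(u)$ for $2\le\gamma<3$.*

*Now let $D=\mathcal S_m^+$, and let $\bar z$ have corank $r\ge1$.*

(c) *If $\Lambda_2(u)\ne\emptyset$, then $\Lambda_\gamma(u)\ne\emptyset$ for $2\le\gamma<2+2^{1-r}$.*

(d) *We have $\Lambda_\gamma(u)=\Lambda_2(u)$ for $2\le\gamma<\gamma_r=2+1/(2^r-1)$. In particular, Corollary 3.3 decides $\mathrm{CQ}_\gamma(u)$ for all these orders.*

*Proof.* By Lemma 2.3, we may assume (2.3). The reductions used in (b)–(d) are analytic, so $\nabla^2g$ remains Lipschitz there, and the remainders in (3.4) are $O(t)$.

(a) The inclusion $\Lambda_\gamma(u)\subset\Lambda$ is clear. For $y\in\Lambda$, take $x:=\bar x+tu$ and $z:=tAu$. Then $y\in\mathcal N_K(z)$, $g(x)-z=O(t^2)$, and $\nabla g(x)^*y=O(t)$. So $y\in\Lambda_\gamma(u)$.

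(b) Let $y\in\Lambda_2(u)$. By Theorem 3.2, $p:=(u,-H(y)u,y,q(u))\in\mathcal G_0$. Suppose that $\operatorname{dist}(p,\mathcal G_t)=O(t^\beta)$ for some $\beta\in(0,1]$. Then (3.3) and (3.4) provide $x_t\to\bar x$ from direction $u$ and $y_t\in\mathcal N_K(z_t)$ with $y_t\to y$ and

$$g(x_t)-z_t=O(t^{2+\beta}),\qquad\nabla g(x_t)^*y_t=O(t^{1+\beta}).$$

Hence, $y\in\Lambda_\gamma(u)$ for all $\gamma<2+\beta$. Lemma 4.2(a) permits $\beta=1$. This proves (b), and also (c) and (d) for $r=1$.

(c) Let $r\ge2$ and $\theta:=2^{1-r}$. By (2.1) and Theorem 3.2, $b:=q(u)\in\Lambda^\circ$. Lemma 4.1(a) gives $\langle Y,b\rangle\le C\|A^*Y\|^\theta$ on the set $\mathcal B:=\{Y\in K^\circ\mid\|Y\|\le1\}$. Since $\operatorname{dist}(\cdot,K)$ is the support function of $\mathcal B$, the minimax theorem yields

$$\min_{\|s\|\le t^\theta}\operatorname{dist}(As+tb,K)=\max_{Y\in\mathcal B}\big(t\langle Y,b\rangle-t^\theta\|A^*Y\|\big)\le t^{1+\theta}\sup_{\sigma\ge0}(C\sigma^\theta-\sigma),$$

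and the supremum is finite. For a minimizer $s_t$ and $x_t:=\bar x+t(u+s_t)$, we have

$$g(x_t)=tAu+t(As_t+tb)+O(t^{2+\theta}).$$

As $Au\in K$, it follows that $\operatorname{dist}(g(x_t),K)=O(t^{2+\theta})$. Now (2.1) applies.

(d) Let $r\geq2$ and $y\in\Lambda_2(u)$. If $y\ne0$, we argue as in (b), with $\beta=1/(2^r-1)$ from Lemma 4.2(b). If $y=0$, we use (c) and $2^{1-r}\ge1/(2^r-1)$. ∎

Statement (c) implies that certain Hölder error bounds improve automatically. In the terminology of [BM, Remark 2.18], this concerns strong metric pseudo-subregularity.

**Corollary 4.4.** *Let $D=\mathcal S_m^+$, let $\bar z$ have corank $r\ge1$, and let $\nabla^2g$ be Lipschitz near $\bar x$. If $\|x-\bar x\|^\gamma\lesssim\operatorname{dist}(g(x),D)$ holds near $\bar x$ for some $\gamma\in(2,2+2^{1-r})$, then it holds for $\gamma=2$.*

*Proof.* Otherwise, (2.1) gives a unit vector $u\in L$ with $\Lambda_2(u)\ne\emptyset$. Theorem 4.3(c) and (2.1) then contradict the assumed bound. ∎

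### 4.2 Sharpness of the bounds

For $D:=\mathbb R_+$, $g(x):=-x^3$, $\bar x:=0$, and $u:=1$, we have $\Lambda_2(u)=\mathbb R_-$ and $\Lambda_3(u)=\emptyset$. So Theorem 4.3 is sharp in the polyhedral case and for $r=1$.

Now let $r\ge2$, $D:=\mathcal S_r^+$, $\bar x:=0$, and $u:=(1,0,\dots,0)$. For $x=(\tau,s_1,\dots,s_{r-1})\in\mathbb R^r$, we abbreviate $s_r:=\tau^2$. Given a quadratic form $h$, we consider the quadratic mapping

$$g(x):=\begin{pmatrix}s_1&&&&s_2\\&s_2&&&s_3\\&&\ddots&&\vdots\\&&&s_{r-1}&s_r\\s_2&s_3&\cdots&s_r&h(x)\end{pmatrix}.\tag{4.1}$$

The equation $A^*Y=0$ means $Y_{11}=0$ and $Y_{j+1,j+1}+2Y_{jr}=0$ for $1\le j\le r-2$. For semidefinite $Y$, this forces the first $r-1$ rows to vanish, one after the other. Hence, $\Lambda=\mathbb R_-E$ with $E:=\operatorname{diag}(0,\dots,0,1)$. Note also that $Au=0$.

**Theorem 4.5.** *Let $r\ge2$, and let $g$ be given by (4.1).*

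(a) *For $h(x):=s_1^2$, we have $\Lambda_\gamma(u)=\mathbb R_-E$ if $1\le\gamma<\gamma_r$, while $\mathrm{CQ}_{\gamma_r}(u)$ holds. Moreover, $\Phi$ is metrically pseudo-subregular of order $\gamma$ in direction $u$ if and only if $\gamma\ge\gamma_r$.*

(b) *For $h(x):=-\tau s_1$, we have $\Lambda_2(u)\ne\emptyset$, but $\Lambda_\gamma(u)=\emptyset$ for $\gamma=2+2^{1-r}$.*

*Thus, neither interval in Theorem 4.3(c) and (d) can be extended to its right endpoint.*

*Proof.* (a) We have $H(E)u=0$, so Corollary 3.3 gives $\Lambda_2(u)=\Lambda$. The first claim now follows from Theorem 4.3.

Suppose that $\mathrm{CQ}_{\gamma_r}(u)$ fails, i.e., $-E\in\Lambda_{\gamma_r}(u)$. Take sequences as in Definition 2.1 and drop the index $k$. We have $\tau/\|x\|\to1$. Put $\rho:=\tau^{\gamma_r-1}$, so that $\tau=\rho^{1-2^{-r}}$. Then there are $W,P\in\mathcal S_r^+$ with

$$PW=0,\qquad P\to E,\qquad g(x)-W=o(\tau\rho),\qquad\nabla g(x)^*P=o(\rho).$$

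The $s_1$-component of the last relation is $P_{11}+2s_1P_{rr}=o(\rho)$. Since $s_1=W_{11}+o(\rho)$ and $P_{11},W_{11}\ge0$, we obtain

$$P_{11}=o(\rho),\qquad W_{11}=o(\rho).\tag{4.2}$$

The components for $s_2,\dots,s_{r-1}$ give $P_{j+1,j+1}=-2P_{jr}+o(\rho)$ for $j\le r-2$. Together with $P_{jr}^2\le P_{jj}P_{rr}$ and (4.2), induction shows

$$P_{jr}=o\big(\rho^{2^{-j}}\big),\qquad1\le j\le r-1.\tag{4.3}$$

Next, put $\omega:=\max\{W_{rr},\rho^2\}$ and $a_j:=\rho^{2^{-j}}\omega^{1-2^{-j}}$. Then

$$a_0=\rho,\qquad a_j=\sqrt{a_{j-1}\omega},\qquad a_j\ge\rho^{2-2^{-j}}\ge\tau\rho\qquad(1\le j\le r-1).$$

We have $W_{jr}^2\le W_{jj}\,\omega$, and (4.1) gives $W_{j+1,j+1}=W_{jr}+o(\tau\rho)$ for $j\le r-2$. Starting from (4.2), a second induction shows

$$W_{jr}=o(a_j),\qquad1\le j\le r-1.\tag{4.4}$$

Now we use the last diagonal entry of $PW=0$. By (4.3), (4.4), and $\rho^{2^{-j}}a_j=(\rho^2)^{2^{-j}}\omega^{1-2^{-j}}\le\omega$,

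$$P_{rr}W_{rr}=-\sum_{j<r}P_{jr}W_{jr}=o(\omega).$$

So $W_{rr}=o(\omega)$, which forces $\omega=\rho^2$ eventually. Then $a_{r-1}=\rho^{2-2^{1-r}}=\tau^2$, and (4.4) yields

$$\tau^2=W_{r-1,r}+o(\tau\rho)=o(\tau^2).$$

This contradiction proves $\mathrm{CQ}_{\gamma_r}(u)$. By Proposition 2.2(a), pseudo-subregularity holds for all $\gamma\ge\gamma_r$.

It remains to exclude smaller orders. Feasible points satisfy $s_j\ge0$ and $s_{j+1}^2\le s_js_1^2$ for $j<r$. Hence, $\tau^2\le s_1^{2-2^{1-r}}$, i.e.,

$$s_1\ge|\tau|^{\gamma_r-1}\quad\text{on }\mathcal F.\tag{4.5}$$

For small $\rho>0$, define $x_\rho$ by $\tau:=\rho^{1-2^{-r}}$, $s_1:=\rho/2$, and $s_j:=\rho^{2-2^{1-j}}$ for $2\le j\le r-1$. Then $x_\rho\to0$ from direction $u$.

By (4.5) and $\rho=o(\tau)$, we have $\operatorname{dist}(x_\rho,\mathcal F)\ge\rho/4$. On the other hand, $\sum_{j<r}s_{j+1}^2/s_j=r\rho^2$, so $g(x_\rho)+r\rho^2E\in\mathcal S_r^+$ by the Schur complement criterion. Pseudo-subregularity of order $\gamma$ therefore requires $\tau^{\gamma-1}\rho\lesssim\rho^2$, which means $\gamma\ge\gamma_r$.

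(b) Here $\langle u,H(E)u\rangle=0$, so $0\in\Lambda_2(u)$ by Corollary 3.3. Suppose that $g(x)-W=o(\omega)$ with $\omega:=\tau^{2+2^{1-r}}$ and $W\in\mathcal S_r^+$, along a sequence converging from direction $u$. Then $\tau W_{11}+W_{rr}=o(\omega)$, so $W_{11}=o(\omega/\tau)$ and $W_{rr}=o(\omega)$.

The induction leading to (4.4) now works with $a_j:=\tau^{-2^{-j}}\omega\ge\omega$. Since $a_{r-1}=\tau^2$, we again arrive at $\tau^2=o(\tau^2)$. By (2.1), this proves the claim. ∎

**Example 4.6.** For $r=2$, Theorem 4.5(a) concerns the constraint

$$\begin{pmatrix}s&\tau^2\\\tau^2&s^2\end{pmatrix}\in\mathcal S_2^+,$$

whose feasible set is $\{(\tau,s)\mid s\ge|\tau|^{4/3}\}$. In direction $(1,0)$, the qualification condition first holds at order $7/3$. By Theorem 4.3(b), this cannot happen for any standard nonlinear program with three times continuously differentiable constraints.

## 5 Concluding remarks

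For $C^2$-cone reducible convex sets, the pseudo-coderivative of order 2 has a closed form which needs no qualification condition. The two-multiplier description of [BM], in contrast, is unconditionally valid at the vertex of a closed convex cone only if that cone is polyhedral.

For semidefinite constraints of corank $r$ with a locally Lipschitz second derivative, the qualification conditions of the orders below $2+1/(2^r-1)$ reduce to two explicit tests in each direction $u\in L$: Robinson's condition below order 2, and Corollary 3.3 from order 2 on. This range is optimal for every $r$, and its part above 2 shrinks exponentially with $r$.

Our exact formula concerns the pseudo-coderivative of [BM]. We have not computed the larger pseudo-coderivative of Gfrerer (2014), which characterizes metric pseudo-regularity. Its exact form and the corresponding sharp range of orders are left open.

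## Appendix A Missing proofs

*Proof of Lemma 4.1.* Since $P$ is bounded, any exponent in these estimates may be decreased.

In two situations, we even have $\operatorname{dist}(P,V_+)\lesssim\operatorname{dist}(P,V)$. If $V_+=\{0\}$, this follows from homogeneity and compactness. If $V$ contains a positive definite matrix $P_0$, then the projection of $P$ onto $V$, increased by $C\operatorname{dist}(P,V)P_0$, lies in $V_+$ for a suitable constant $C$. All claims hold in these two situations, which cover $r=1$.

We proceed by induction on $r$. Assume that $V_+$ contains a matrix of rank $k\ge1$ but no positive definite matrix. By separation, $V^\perp\cap\mathcal S_r^+\ne\{0\}$. Let $N$ be any nonzero element of this set, and let $\mathcal Z\cong\mathcal S_{r'}$ be the space of symmetric matrices with range in $\ker N$. Then $V_+\subset\mathcal Z$, so $k\le r'\le r-1$.

Let $P'$ be the orthogonal projection of $P$ onto $\mathcal Z$. In an eigenbasis of $N$, it is a principal block of $P$, hence positive semidefinite. The diagonal entries of $P$ outside this block are $\lesssim\langle N,P\rangle$, and $P_{ij}^2\le P_{ii}P_{jj}$. Therefore,

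$$\|P-P'\|\lesssim\langle N,P\rangle^{1/2}.$$

On $\mathcal Z$, the seminorms $\operatorname{dist}(\cdot,V\cap\mathcal Z)$ and $\operatorname{dist}(\cdot,V)$ have the same kernel, so they are equivalent. The induction hypothesis for the subspace $V\cap\mathcal Z$ of $\mathcal Z$, together with $2^{k-r'}\ge2^{k+1-r}$, gives

$$\operatorname{dist}(P,V_+)\le\|P-P'\|+\operatorname{dist}(P',V_+)\lesssim\big(\langle N,P\rangle^{1/2}+\operatorname{dist}(P,V)\big)^{2^{k+1-r}}.$$

Statement (a) follows from $\langle N,P\rangle\le\|N\|\operatorname{dist}(P,V)$, and statement (b) follows from $2^{k+1-r}\ge2\theta$. ∎
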